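\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dtot}{d_{\mathrm{tot}}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Regret Analysis for Decentralized Online Convex Optimization with Unknown Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized online convex optimization (D-OCO) with delayed feedback, $N$ agents minimize a common loss over $T$ rounds, using local gradients that arrive late. \citet{qiu2026} showed that an algorithm with gossip-tuned learning rates has regret $\widetilde{\order}\big(N\sqrt{\dtot}+N\sqrt{T}/(1-\sigma_2)^{1/4}\big)$ without knowing the delays. Here $\dtot$ is the total delay averaged over agents and $1-\sigma_2$ is the spectral gap. Much of their proof is needed because the learning rates differ between agents and need not be monotone. We give a short, self-contained proof for the same algorithm with the same parameters. All agents are compared with one be-the-leader sequence whose learning rate is monotone, and an error in the learning rate is treated as an error in the gradient sum. The cost of the delays then telescopes, and one unweighted inequality controls all gossip errors. The resulting bound has explicit constants and no $\ln T$ term. The same argument proves their upper bounds for known total delay and for strongly convex losses.
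\end{abstract}

\section{Introduction}
In D-OCO, each agent of a network sees gradients of its own losses and talks only to its neighbors, yet its decisions are judged on the sum of all agents' losses. When gradients are delayed, the right learning rate depends on the delays throughout the network, which no single agent observes.

\citet{qiu2026} resolved this by letting the agents gossip their numbers of missing gradients along with the gradients themselves. Their main theorem (Theorem~6 of the arXiv version, whose numbering we use) gives a near-optimal regret bound for this method. Its proof attaches two auxiliary follow-the-regularized-leader (FTRL) sequences to each agent, both run with that agent's estimated learning rate. It therefore needs an FTRL analysis for non-monotone rates, a bound on the total variation of the inverse rates, and a comparison between the auxiliary sequences of different agents. The last two steps each require a weighted double sum of gossip errors. This suggests a question:
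\begin{center}
\emph{Can the algorithm be analyzed without following how each agent's learning rate evolves?}
\end{center}
We show that it can. Our contributions are the following.
\begin{itemize}
\item For $L$-Lipschitz convex losses on a domain of diameter $D$, we prove that the adaptive algorithm of \citet{qiu2026} has regret at most $8DLN\sqrt{\dtot+5BT}$, where $B=\order(\ln(2N)/\sqrt{1-\sigma_2})$ is its block length (Theorem~\ref{th:main}). This implies their main theorem and removes the additive term of order $DLNB\ln(BT+T^2)$ left by their proof. We use one auxiliary sequence for the whole network. The three steps above are replaced by the bound \eqref{eq:club}, which takes one line.
\item The same lemmas give their upper bounds for known total delay (Theorem~\ref{th:fixed}) and for strongly convex losses (Theorem~\ref{th:sc}). We do not revisit their lower bounds.
\end{itemize}
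Every lemma is proved here, including the convergence rate of accelerated gossip. We rely only on the spectral theorem, first-order optimality conditions, and the nonexpansiveness of Euclidean projection.

\section{Related Works}
\paragraph{Decentralized online convex optimization}
Comparing all agents with a virtual centralized learner is standard for dual averaging with a common learning rate \citep{duchi2012,hosseini2013}. \citet{wan2024} obtained near-optimal regret without delays by running the accelerated gossip of \citet{liu2011} in blocks, and we use their representation of the gossip state as a sum of separate runs. In nonconvex stochastic optimization, \citet{chen2022} gossip adaptive learning rates to keep them near their network average. \citet{wan2025} and \citet{qiu2026bandit} give black-box reductions from decentralized problems to single-learner ones, which lead to other algorithms than the one studied here.

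\paragraph{Online learning with delayed feedback}
Regret under delays is commonly split into an undelayed part and a drift \citep{joulani2016}, and learning rates that adapt to missing feedback appear in \citet{mcmahan2014} and \citet{hsieh2022}. \citet{ryabchenko2026} give a simplified, unified treatment for a single learner. We also borrow the be-the-leader inequality \citep{kalai2005} and the square-root telescoping used for adaptive rates \citep{auer2002}. Our Lemma~\ref{lem:stab} is an elementary variant of the two-regularizer stability lemma of \citet[Lemma~A.2]{qiu2025}.

\paragraph{D-OCO with delayed feedback}
\citet{cao2022} treat delays that are constant in time, and \citet{nguyen2024} allow arbitrary delays whose total is known. The closest work is \citet{qiu2026}. The algorithms and regret rates below are theirs, and we know of no other proof of their main theorem. Their analysis already contains counting facts like those in Lemma~\ref{lem:delay} and a summed gossip bound for the gradients. What we add is the choice of the comparison sequence, together with the observation that the same summed bound then suffices for the learning rates.

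\section{Preliminary}\label{sec:pre}
We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. A bar always denotes an average over agents: $\bar\xi=\frac1N\sum_v\xi(v)$.

\paragraph{Protocol}
The agents are the vertices $V=[N]$ of a connected undirected graph. An adversary chooses losses $f_t(u,\cdot):\X\to\R$ and integer delays $0\le d_t(u)\le T-t$. In round $t\in[T]$, agent $u$ plays $a_t(u)\in\X$ and exchanges a message with its neighbors. The (sub)gradient $g_t(u)$ of $f_t(u,\cdot)$ at $a_t(u)$ reaches $u$ at the end of round $t+d_t(u)$, without a time stamp. The regret is
\[
\Reg_T=\max_{u\in V}\max_{x\in\X}\sum_{t=1}^T\sum_{v\in V}\big(f_t(v,a_t(u))-f_t(v,x)\big).
\]

\begin{assumption}[Bounded domain]\label{asm:dom}
The set $\X\subseteq\R^n$ is closed and convex, contains $\mathbf 0$, and has diameter $D$.
\end{assumption}

\begin{assumption}[Lipschitzness]\label{asm:lip}
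All losses are convex and $L$-Lipschitz, with gradients of norm at most $L$.
\end{assumption}

\begin{definition}\label{def:W}
A valid communication matrix is a symmetric, doubly stochastic, positive semidefinite matrix $W\in\R^{N\times N}$ that vanishes on pairs of distinct non-adjacent agents and whose second largest eigenvalue is $\sigma_2<1$.\footnote{\citet[Definition~3]{qiu2026} list the two spectral conditions as properties of every valid matrix; we include them in the definition. For $N=1$, put $\sigma_2=0$.}
\end{definition}

Fix such a matrix. As in \citet{qiu2026}, we set
\begin{equation}\label{eq:par}
\theta=\frac{1}{1+\sqrt{1-\sigma_2^2}},\qquad
B=\left\lceil\frac{\sqrt2\,\ln(N\sqrt{14N})}{(\sqrt2-1)\sqrt{1-\sigma_2}}\right\rceil,
\end{equation}
and take $K=T/B$ to be an integer. Block $s\in[K]$ is $\calT_s=\{(s-1)B+1,\dots,sB\}$.

Suppose that each agent $u$ obtains a vector or scalar input $\xi_s(u)$ at the end of block $s$. \emph{Blocked gossip on $\xi$} starts from $z_1^{-1}(u)=z_1^0(u)=0$ and takes one step per round:
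\begin{align}
z_s^{k+1}(u)&=(1+\theta)\sum_{v\in V}W(u,v)z_s^k(v)-\theta z_s^{k-1}(u)\qquad(0\le k<B),\label{eq:step}\\
z_{s+1}^{-1}(u)&=z_s^{B-1}(u)+\xi_s(u),\qquad z_{s+1}^0(u)=z_s^B(u)+\xi_s(u).\label{eq:inject}
\end{align}
Its output in block $s$ is $z_s(u)=z_s^B(u)$, and we put $z_0(u)=0$. The output estimates $\sum_{l<s}\bar\xi_l$, with error
\[
e_s[\xi]=\max_{u\in V}\Big\|z_s(u)-\sum_{l<s}\bar\xi_l\Big\|.
\]
The only fact about the network that we need is that the total error is at most the total size of the inputs. It is proved in Appendix~\ref{app:gossip}.

\begin{proposition}\label{prop:gossip}
For all inputs $\xi$ and all $0\le k\le K$,
\[
\sum_{s\le k}e_s[\xi]\le\frac1N\sum_{l<k}\sum_{v\in V}\|\xi_l(v)\|.
\]
\end{proposition}

\paragraph{Other Notations}
Let $m_t(u)=\{\tau\in[t-1]:\tau+d_\tau(u)\ge t\}$ index the gradients that $u$ still awaits when round $t$ begins, and put
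\[
\dtot=\frac1N\sum_{t,u}d_t(u),\qquad \delta_{\max}=\max_{t\in[T]}\frac1N\sum_u|m_t(u)|.
\]
Let $y_s(u)$ be the sum of the gradients that reach $u$ during block $s$. Let $q_s(u)=|m_{sB+1}(u)|$, so that $q_0(u)=0$. Agent $u$ can compute both without time stamps.

\section{D-OCO with General Convex Loss Functions}\label{sec:cvx}
We begin with a fixed learning rate, in order to introduce the algorithm and our basic inequality. We then apply that inequality to the adaptive rates.

\subsection{Non-Adaptive Algorithm with Known Total Delay}
\begin{algorithm}[ht]
\caption{AD-FTRL-DF \citep{qiu2026} for agent $u$}\label{alg}
\begin{algorithmic}
\State $x_1(u)=\mathbf 0$.
\For{$s=1,\dots,K$}
\State Play $x_s(u)$ throughout $\calT_s$, while running blocked gossip on $y$ to obtain $z_s(u)$.
\State $x_{s+1}(u)=\argmin_{x\in\X}\ \inner{z_s(u),x}+\|x\|^2/\eta_{s+1}(u)$.
\EndFor
\end{algorithmic}
\end{algorithm}

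The first result recovers Theorem~5 of \citet{qiu2026}.

\begin{theorem}\label{th:fixed}
Under Assumptions~\ref{asm:dom} and~\ref{asm:lip}, Algorithm~\ref{alg} with $\eta_s(u)=D/(L\sqrt{\dtot+BT})$ satisfies
$\Reg_T\le7DLN\sqrt{\dtot+BT}$.
\end{theorem}

\subsubsection{Proof Sketch}
The decisions in block $s$ use the gradients received by the end of block $s-2$. Among the gradients generated in blocks $1,\dots,s$, the number left out, averaged over agents, is
\[
h_1=B,\qquad h_s=2B+\bar q_{s-2}\quad(s\ge2).
\]
We compare every agent with a leader that knows all these gradients, including those of block $s$. We are free to choose its learning rate $D/(L\gamma_s)$. An agent differs from the leader through missing gradients, gossip error and learning rate, which give the last three terms below.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{asm:dom} and~\ref{asm:lip}, run Algorithm~\ref{alg} with arbitrary positive rates $\eta_s(u)=D/(L\gamma_s(u))$. For every sequence $0<\gamma_1\le\dots\le\gamma_K$,
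\[
\frac{\Reg_T}{DLN}\le\gamma_K+3\underbrace{\sum_{s=1}^K\frac{Bh_s}{2\gamma_s}}_{\spadesuit}+\frac{3BT}{2\gamma_1}+3\underbrace{B\sum_{s=1}^K\max_{u\in V}\Big|\frac{\gamma_s(u)}{\gamma_s}-1\Big|}_{\clubsuit}.
\]
\end{lemma}

Theorem~\ref{th:fixed} is the case $\gamma_s=\gamma_s(u)$, in which $\clubsuit=0$. Both proofs are in Appendix~\ref{app:cvx}.

\subsection{Adaptive Algorithm with Unknown Total Delay}
When $\dtot$ is unknown, the agents also run blocked gossip on the counts $q$. Writing $\zeta_s(u)$ for its output, they use
\begin{equation}\label{eq:rate}
\eta_{s+1}(u)=\frac{D}{L\sqrt{BT+B\zeta_s(u)+3sB^2}}.
\end{equation}
This is Algorithm~2 of \citet{qiu2026}.\footnote{We read the momentum term $z_s^{k-1}$ printed there as $\zeta_s^{k-1}$, as their analysis does. The value of $\eta_1(u)$ affects no decision, so we define it by \eqref{eq:rate} with $s=0$.} The main theorem is the following.

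\begin{theorem}\label{th:main}
Under Assumptions~\ref{asm:dom} and~\ref{asm:lip}, the rates \eqref{eq:rate} are well defined, and Algorithm~\ref{alg} with these rates satisfies
\[
\Reg_T\le8DLN\sqrt{\dtot+5BT}
=\order\bigg(DLN\Big(\sqrt{\dtot}+\frac{\sqrt{T\ln(2N)}}{(1-\sigma_2)^{1/4}}\Big)\bigg).
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, gives the leader the rate that \eqref{eq:rate} would produce under exact averaging. This rate is monotone, and Lemma~\ref{lem:basic} asks for no monotonicity of the agents' own rates. Each increment of $\gamma_s^2$ is at least $Bh_s$, so $\spadesuit$ telescopes. For $\clubsuit$, the crude bound $\gamma_s^2\ge BT$ and Proposition~\ref{prop:gossip} are enough.

\section{D-OCO with Strongly-Convex Loss Functions}\label{sec:sc}
\begin{assumption}[Strong convexity]\label{asm:sc}
For some $\alpha>0$, every loss $f=f_t(v,\cdot)$ satisfies $f(x')\ge f(x)+\inner{\nabla f(x),x'-x}+\frac\alpha2\|x'-x\|^2$ for all $x,x'\in\X$.
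\end{assumption}

For such losses, \citet[Algorithm~3]{qiu2026} run Algorithm~\ref{alg} with the gossip inputs $y_s^+(u)=y_s(u)-\alpha Bx_s(u)$ and the rates $\eta_{s+1}(u)=2/(\alpha sB)$.

\begin{theorem}\label{th:sc}
Under Assumptions~\ref{asm:dom}, \ref{asm:lip} and~\ref{asm:sc}, this algorithm satisfies
\[
\Reg_T\le\frac{3NL}{\alpha}\big(L\delta_{\max}+3BL+4\alpha BD\big)\big(1+\ln(T/B)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sc}. If $d_t(u)\le d(u)$ for all $t$, then $\delta_{\max}\le\bar d$. Hence both statements of their Theorem~9 follow.

\appendix

\section{Preliminary Results}
\subsection{Two properties of regularized leaders}
The first lemma converts an error in the learning rate into an error in the gradient sum.

\begin{lemma}\label{lem:stab}
Let $\lambda>0$ and $\lambda'\ge0$. If $x$ minimizes $\inner{z,\cdot}+\lambda\|\cdot\|^2$ over $\X$ and $x'$ minimizes $\inner{z',\cdot}+\lambda'\|\cdot\|^2$ over $\X$, then
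\[
\|x-x'\|\le\frac{\|z-z'\|+2D|\lambda-\lambda'|}{2\lambda}.
\]
\end{lemma}
\begin{proof}
Put $z''=z'+2(\lambda'-\lambda)x'$. The convex functions $\inner{z'',\cdot}+\lambda\|\cdot\|^2$ and $\inner{z',\cdot}+\lambda'\|\cdot\|^2$ have the same gradient at $x'$, so $x'$ minimizes both over $\X$. Thus $x$ and $x'$ are the projections of $-z/(2\lambda)$ and $-z''/(2\lambda)$ onto $\X$. The claim follows because projection is nonexpansive and $\|x'\|\le D$.
\end{proof}

The second bounds the regret by the distance to a leader. Take $\alpha=0$ for general convex losses, and define
\[
\ell_s(x)=\frac1N\sum_{t\in\calT_s}\sum_{v\in V}\Big(\inner{g_t(v),x}+\frac\alpha2\|x-x_s(v)\|^2\Big).
\]

\begin{lemma}\label{lem:leader}
Let $0=\lambda_0\le\lambda_1\le\dots\le\lambda_K$. Let $w_s$ minimize $\sum_{l\le s}\ell_l+\lambda_s\|\cdot\|^2$ over $\X$, and put $\Delta_s=\max_u\|x_s(u)-w_s\|$. Then
\[
\Reg_T\le N\Big(\lambda_KD^2+3BL\sum_{s=1}^K\Delta_s\Big).
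\]
\end{lemma}
\begin{proof}
For $t\in\calT_s$ and $x\in\X$, Lipschitzness and (strong) convexity give
\begin{align*}
f_t(v,x_s(u))-f_t(v,x)&\le2L\Delta_s+f_t(v,x_s(v))-f_t(v,x)\\
&\le3L\Delta_s+\inner{g_t(v),w_s-x}-\frac\alpha2\|x-x_s(v)\|^2.
\end{align*}
The sum over $t\in\calT_s$ and $v\in V$ is at most $N\big(3BL\Delta_s+\ell_s(w_s)-\ell_s(x)\big)$.

Now let $\phi_s=\ell_s+(\lambda_s-\lambda_{s-1})\|\cdot\|^2$. By induction on $k$, we have $\sum_{s\le k}\phi_s(w_s)\le\sum_{s\le k}\phi_s(x)$ for all $x\in\X$. Indeed, apply the case $k-1$ at $x=w_k$, add $\phi_k(w_k)$, and use the minimality of $w_k$. Since $\ell_s\le\phi_s$, the case $k=K$ gives $\sum_s(\ell_s(w_s)-\ell_s(x))\le\lambda_KD^2$.
\end{proof}

\subsection{Counting delayed gradients}
\begin{lemma}\label{lem:delay}
Let $\tilde z_s=\sum_{t\le sB}\bar g_t$ and $Q=B\sum_{s=1}^K\bar q_s$. For all $s\in[K]$ and $v\in V$,
\[
\text{(i) }\sum_{l\le s}\|y_l(v)\|\le sBL,\qquad
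\text{(ii) }\Big\|\tilde z_s-\sum_{l\le s-2}\bar y_l\Big\|\le Lh_s,\qquad
\text{(iii) }Q\le\min\{\dtot+BT,\;T^2\}.
\]
\end{lemma}
\begin{proof}
(i) At most $sB$ gradients reach $v$ in the first $s$ blocks.

(ii) The gradients that do not cancel are those generated in blocks $s-1$ and $s$ and those still missing after block $s-2$. There are $Nh_s$ of them, each with weight $1/N$.

(iii) The gradient $g_t(v)$ is counted in $q_s(v)$ exactly when $t\le sB<t+d_t(v)$. This holds for at most $d_t(v)/B+1$ values of $s$, which gives the first bound. The second follows from $q_s(v)\le T$.
\end{proof}

\subsection{The total gossip error}\label{app:gossip}
Geometric convergence of \eqref{eq:step} is known \citep{liu2011,ye2023}, as is the polynomial view of gossip \citep{berthier2020}. We obtain the rate from the classical Cassini identity for second-order recurrences.

\begin{proof}[Proof of Proposition~\ref{prop:gossip}]
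Define polynomials by $p_{-1}=p_0=1$ and $p_{j+1}(\mu)=(1+\theta)\mu p_j(\mu)-\theta p_{j-1}(\mu)$, so that $p_j(1)=1$. Fix $\mu\in[0,\sigma_2]$, and put $c=(1+\theta)\mu$ and $r=\sqrt{1-\sigma_2^2}$. Evaluating at $\mu$, let
\[
E_j=p_j^2-cp_jp_{j-1}+\theta p_{j-1}^2=p_j^2-p_{j+1}p_{j-1}.
\]
Then $E_0=(1+\theta)(1-\mu)$ and $E_{j+1}=p_{j+1}(p_{j+1}-cp_j)+\theta p_j^2=\theta E_j$. Since $1-\theta=r\theta$ and $r^2\le2(1-\mu)$,
\[
\frac{c^2}{4\theta}=\mu^2\Big(1+\frac{\theta r^2}4\Big)\le\mu^2(2-\mu)\le\mu.
\]
Completing the square in $p_{j-1}$ now gives $E_j\ge(1-\mu)p_j^2$, and hence $p_j(\mu)^2\le2\theta^j$.

By \eqref{eq:par}, $rB\ge3\ln(3N)$. As $1+r\ge2^r$, we get $\theta^{B/2}\le2^{-rB/2}\le1/(3N)$. With $J=\frac1N\mathbf1\mathbf1^\top$, the spectral theorem therefore yields
\[
\|p_{iB}(W)-J\|_{\mathrm{op}}\le\sqrt2\,(3N)^{-i}\qquad(i\ge1).
\]

Let $\Xi_l$ and $Z_s$ be the matrices with rows $\xi_l(v)$ and $z_s(v)$. The recursion \eqref{eq:step} is linear, and \eqref{eq:inject} adds to it a new run started from $(\Xi_s,\Xi_s)$. Thus $Z_s=\sum_{l<s}p_{(s-l)B}(W)\Xi_l$, and
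\[
e_s[\xi]\le\Big\|\sum_{l<s}\big(p_{(s-l)B}(W)-J\big)\Xi_l\Big\|_F\le\sqrt2\sum_{l<s}(3N)^{-(s-l)}\sum_{v\in V}\|\xi_l(v)\|.
\]
Sum over $s\le k$ and use $\sqrt2\sum_{i\ge1}(3N)^{-i}=\sqrt2/(3N-1)\le1/N$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:cvx}}\label{app:cvx}
\subsection{The basic inequality}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Apply Lemma~\ref{lem:leader} with $\alpha=0$ and $\lambda_s=L\gamma_s/D$. The leader $w_s$ minimizes $\inner{\tilde z_s,\cdot}+\lambda_s\|\cdot\|^2$. The decision $x_s(u)$ minimizes $\inner{z_{s-1}(u),\cdot}+(L\gamma_s(u)/D)\|\cdot\|^2$, also for $s=1$. By Lemma~\ref{lem:delay}(ii), $\|\tilde z_s-z_{s-1}(u)\|\le Lh_s+e_{s-1}[y]$. Lemma~\ref{lem:stab} and $\gamma_s\ge\gamma_1$ then give
\[
\frac{\Delta_s}{D}\le\frac{h_s}{2\gamma_s}+\frac{e_{s-1}[y]}{2L\gamma_1}+\max_{u\in V}\Big|\frac{\gamma_s(u)}{\gamma_s}-1\Big|.
\]
Proposition~\ref{prop:gossip} and Lemma~\ref{lem:delay}(i) show that $\sum_{s=1}^Ke_{s-1}[y]\le LT$. Substituting into Lemma~\ref{lem:leader} proves the claim.
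\end{proof}

\subsection{Non-Adaptive Algorithm with Known Total Delay}
\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Take $\gamma_s=\gamma_s(u)=\gamma=\sqrt{\dtot+BT}$ in Lemma~\ref{lem:basic}. Then $\clubsuit=0$, and $B\sum_sh_s\le2BT+Q\le\dtot+3BT$ by Lemma~\ref{lem:delay}(iii). Hence
\[
\frac{\Reg_T}{DLN}\le\gamma+\frac{3(\dtot+4BT)}{2\gamma}\le7\gamma.\qedhere
\]
\end{proof}

\subsection{Adaptive Algorithm with Unknown Total Delay}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{prop:gossip} gives $|\zeta_s(u)-\sum_{l<s}\bar q_l|\le e_s[q]\le\sum_{l<s}\bar q_l$. So $\zeta_s(u)\ge0$, and the rates are well defined. Apply Lemma~\ref{lem:basic} with
\[
\gamma_s(u)^2=BT+B\zeta_{s-1}(u)+3(s-1)B^2,\qquad
\gamma_s^2=BT+B\sum_{l\le s-2}\bar q_l+3(s-1)B^2.
\]
The sequence $\gamma_s$ increases from $\gamma_1=\sqrt{BT}$.

To bound $\spadesuit$, put $\gamma_0=0$. The increment $\gamma_s^2-\gamma_{s-1}^2$ equals $BT$ for $s=1$ and $B(\bar q_{s-2}+3B)$ for $s\ge2$. In both cases it is at least $Bh_s$, so
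\begin{equation}\label{eq:spade}
\spadesuit\le\sum_{s=1}^K\frac{\gamma_s^2-\gamma_{s-1}^2}{2\gamma_s}\le\sum_{s=1}^K(\gamma_s-\gamma_{s-1})=\gamma_K.
\end{equation}

To bound $\clubsuit$, use in turn $|a-1|\le|a^2-1|$ for $a\ge0$, the bound $\gamma_s^2\ge BT$, Proposition~\ref{prop:gossip}, and $Q\le T^2$:
\begin{equation}\label{eq:club}
\clubsuit\le B\sum_{s=1}^K\frac{B\,e_{s-1}[q]}{\gamma_s^2}\le\frac BT\sum_{s=1}^Ke_{s-1}[q]\le\frac QT\le\sqrt Q.
\end{equation}

Finally, $\gamma_K^2\le Q+4BT$ and $Q\le\dtot+BT$. Each of $\gamma_K$, $\frac32\sqrt{BT}$ and $\sqrt Q$ is therefore at most $\sqrt{\dtot+5BT}$. By \eqref{eq:spade} and \eqref{eq:club},
\[
\frac{\Reg_T}{DLN}\le4\gamma_K+\frac32\sqrt{BT}+3\sqrt Q\le8\sqrt{\dtot+5BT}.\qedhere
\]
\end{proof}

\section{Omitted Details in Section~\ref{sec:sc}}\label{app:sc}
\begin{proof}[Proof of Theorem~\ref{th:sc}]
Apply Lemma~\ref{lem:leader} with all $\lambda_s=0$. Expanding the squares in $\ell_l$ shows that $w_s$ minimizes
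\[
\Big\langle\tilde z_s-\alpha B\sum_{l\le s}\bar x_l,\;\cdot\;\Big\rangle+\frac{\alpha sB}2\|\cdot\|^2.
\]
The decision $x_s(u)$ minimizes $\inner{z_{s-1}(u),\cdot}+\frac{\alpha(s-1)B}2\|\cdot\|^2$; for $s=1$ this function is zero. By Lemma~\ref{lem:delay}(ii) and $\|\bar x_l\|\le D$, the two linear coefficients differ by at most $Lh_s+2\alpha BD+e_{s-1}[y^+]$ in norm. Since $h_s\le\delta_{\max}+2B$, Lemma~\ref{lem:stab} gives
\[
\Delta_s\le\frac{c_s}{\alpha sB},\qquad\text{where }c_s=L(\delta_{\max}+2B)+3\alpha BD+e_{s-1}[y^+].
\]
By Proposition~\ref{prop:gossip} and Lemma~\ref{lem:delay}(i), $\sum_{s\le k}e_{s-1}[y^+]\le kB(L+\alpha D)$ for every $k\in[K]$. Hence $\sum_{s\le k}c_s\le kC$ with $C=L\delta_{\max}+3BL+4\alpha BD$. Summation by parts yields
\[
\sum_{s=1}^K\frac{c_s}s=\frac1K\sum_{s\le K}c_s+\sum_{k=1}^{K-1}\frac1{k(k+1)}\sum_{s\le k}c_s\le C(1+\ln K).
\]
Lemma~\ref{lem:leader} now gives $\Reg_T\le3NLC(1+\ln K)/\alpha$.
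\end{proof}

\end{document}
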